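\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Smallest Linear Invariants for Lightly Damped Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How many linear inequalities does a bounded symmetric invariant of a stable
linear system need? Tiwari's sufficient condition adds up one polygon size for
each oscillatory mode, while his necessary condition gives only the largest of
these sizes. We close this gap for lightly damped systems away from an explicit
set of resonances. Fix the dimension and a frequency band, and let all remaining
eigenvalues be bounded and well damped. Then the sum is the exact minimum
whenever the decay rates of the modes in the band are small enough, both
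absolutely and relative to the distance from resonance. No point can be removed
from the resonant set. We also give a more general sufficient condition, in
which several modes share their inequalities. For oscillators with Rayleigh
damping whose mass term is positive, it is asymptotically optimal at all
frequencies as the damping vanishes, and it can beat the sum by an arbitrarily
large factor.
\end{abstract}

\section{Introduction}

A verification tool that works in linear arithmetic needs polyhedral invariants,
and it pays for each inequality in them. Every stable linear system
$\dot x=Ax$ has a bounded invariant $\|Fx\|_\infty\le1$. If $F$ has $s$ rows,
we follow Tiwari~\cite{Tiwari} and call this set a $2s$-LI. The number of rows
becomes a problem when the system has a lightly damped oscillation, that is, an
eigenvalue $-a+\iota b$ with $a$ much smaller than $b$. One such mode needs
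$\lceil k\rceil$ rows, where $k=\pi/(2\arctan(a/b))$.

Suppose that a diagonalizable system in dimension $n$ has $r$ oscillatory
modes, with values $k_1,\dots,k_r$. The main result of~\cite{Tiwari} says that
$n-2r+\sum_j\lceil k_j\rceil$ rows suffice. We call this the {\em product
bound}, because the invariant is a product of polygons and intervals. The
necessary condition of~\cite{Tiwari} is $s\ge\max_jk_j$, and that paper asks
whether the gap can be closed. A recent inequality for Markov
chains~\cite{Clock} narrows it, but leaves a factor of two even when all the
$k_j$ are equal.

Our main result is a condition that is both necessary and sufficient in the
lightly damped case. It applies when the lightly damped frequencies lie in a
fixed band and the other eigenvalues are bounded and well damped. We show that
the product bound cannot be improved by a single row, unless the frequencies are
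within a constant multiple of the largest decay rate from a {\em strong
resonance}. For two modes, a strong resonance means that one frequency is an odd
multiple of the other. We prove that the product bound fails near every strong
resonance, so the exceptional set is the right one. The constant in the main
result comes from a compactness argument. We therefore add a test with explicit
constants for purely oscillatory systems, under a stronger arithmetic hypothesis.

We then turn to the resonances, where a better sufficient condition is needed. We
give one that lets several modes use the same rows. For oscillators with
Rayleigh damping and a positive mass term, we prove that it matches our lower
bound as the damping tends to zero. This determines the leading term of the
minimum for every choice of frequencies. For a vibrating string truncated to $r$
modes, the saving over the product bound is a factor of order at least $\log r$.
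Moderately damped systems, and general damping at a strong resonance, remain open.

\section{Preliminaries}

\subsection{Linear Invariants and B-matrices}

A real $n\times n$ matrix $A$ is {\em stable} if its eigenvalues have negative
real parts. A {\em bounded $2s$-LI} is a set $\{x:\|Fx\|_\infty\le1\}$, with
$F\in\RR^{s\times n}$ of rank $n$, that $e^{tA}$ maps into itself for all
$t\ge0$. Let $s(A)$ be the least $s$ for which one exists. Rows may be repeated,
so one exists for every $s\ge s(A)$. The number $s(A)$ is unchanged by
similarity and by rescaling time, and $s(A\oplus A')\le s(A)+s(A')$.

A real square matrix $X$ is a {\em B-matrix} if
$x_{ii}+\sum_{l\ne i}|x_{il}|\le0$ for all $i$. We use the standard criterion;
see~\cite{Kiendl,Polanski} and~\cite[Proposition~4]{Tiwari}.

\begin{proposition}\label{prop:B}
Let $F$ have rank $n$. The set $\|Fx\|_\infty\le1$ is invariant if and only if
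$FA=XF$ for some B-matrix $X$.
\end{proposition}

\subsection{The Product Bound}

An eigenvalue $-a+\iota b$ is {\em well damped} if $|b|<a$. For
$\lambda=-a+\iota b$ with $a,b>0$, put
\[
 k(\lambda)=\frac{\pi}{2\arctan(a/b)} .
\]
Thus $k(\lambda)\ge\pi b/(2a)$, and the ratio of the two sides tends to $1$ as
$a/b\to0$. The following facts are in~\cite[Theorems~1, 3 and~4]{Tiwari}. The
last one goes back to Dmitriev and Dynkin~\cite{DD}.

\begin{proposition}\label{prop:known}
If all eigenvalues of $A$ are well damped, then $s(A)=n$. A regular $2N$-gon
centered at $0\in\CC$ is invariant for $\dot z=\lambda z$ if $N\ge k(\lambda)$.
Every centrally symmetric convex polygon that is invariant for this equation has
at least $2\lceil k(\lambda)\rceil$ vertices.
\end{proposition}

We write the modes under study as $\lambda_j=-a_j+\iota b_j$, $1\le j\le r$,
and put $k_j=k(\lambda_j)$ and $b=(b_1,\dots,b_r)$.

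\subsection{Resonances}

\begin{definition}[Strong resonance]
A vector $\omega\in(0,\infty)^r$ is {\em strongly resonant} if there is a set
$G\subseteq\{1,\dots,r\}$ with $|G|\ge2$ such that $(\omega_l)_{l\in G}$ is
proportional to a vector $(m_l)_{l\in G}$ of positive integers, all of the same
parity, with
\[
 \sum_{l\in G}\frac1{m_l}\ \ge\ 1 .
\]
Let $\Res_r$ be the set of these vectors, and let
$D(b)=\min\{1,\operatorname{dist}_\infty(b,\Res_r)\}$. For $r=1$ the set is
empty and $D(b)=1$.
\end{definition}

A vector with two equal entries is strongly resonant. In any strong resonance
some $m_l$ is at most $r$. Hence each compact subset of $(0,\infty)^r$ meets
only finitely many of the proper subspaces that make up $\Res_r$.

Given $\omega$ and a nonempty set $G$, let $T_G$ be the least $T>0$ for which
the numbers $e^{\iota\omega_lT}$, $l\in G$, are all $1$ or all $-1$. Put
$T_G=\infty$ if there is no such $T$. When $T_G$ is finite, the numbers
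$\omega_lT_G/\pi$, $l\in G$, are integers of the same parity.

\subsection{The Markov Chain of an Invariant}\label{sec:chain}

Let $FA=XF$ as in Proposition~\ref{prop:B}. Define a continuous-time Markov
chain $Y$ on $\{0,\pm1,\dots,\pm s\}$ as follows. For $l\ne i$, it jumps from
$\pm i$ to $\pm\operatorname{sgn}(x_{il})\,l$ at rate $|x_{il}|$. It jumps from
$\pm i$ to the absorbing state $0$ at rate $-x_{ii}-\sum_{l\ne i}|x_{il}|$. We
say that it {\em visits row $i$} when it is at $i$ or $-i$. Extend each vector
in $\CC^s$ to an odd function of the state. On these functions the generator of
$Y$ acts as $X$.

Since $F$ is injective, each $\lambda_j$ is an eigenvalue of $X$. Choose an
eigenvector $f_j$ with $\|f_j\|_\infty=1$, and put $d_j=1-|f_j|^2$. Let $V_j$ be
the set of rows $i$ such that $f_j(i)$ is a vertex of the convex hull of the
values of $f_j$. Then
\begin{equation}\label{eq:V}
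 |V_j|\ge\lceil k_j\rceil,\qquad d_j(i)\le2\pi a_j/b_j\quad(i\in V_j).
\end{equation}
Indeed, $e^{\lambda_ju}f_j(x)=\EE_xf_j(Y_u)$, so the hull is an invariant
polygon and Proposition~\ref{prop:known} applies. The hull is symmetric and
contains a half turn of a spiral that starts on the unit circle. It therefore
contains the disk of radius $e^{-\pi a_j/b_j}$, which gives the second bound.

\section{Motivation and Related Work}

Polyhedral invariants and Lyapunov functions are standard tools in constrained
and robust control~\cite{BM}. The well damped case goes back to
Bitsoris~\cite{Bitsoris} and to Kiendl, Adamy and Stelzner~\cite{Kiendl}.
Constructions for general stable matrices, and relations between the spectrum
and the number of faces, appear in the work of Pola\'nski~\cite{Polanski} and of
Bobyleva and Pyatnitskii~\cite{BP}, as well as in~\cite{Tiwari}. The examples
in~\cite{Tiwari} show that the product bound is not always optimal. They do not
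say when this happens.

Lower bounds come mostly from the theory of Markov chains. The bound of Dmitriev
and Dynkin~\cite{DD}, and its refinement by Kolchinsky, Ohga and Ito~\cite{KOI},
treat one eigenvalue at a time. The closest work to ours is by Baumann and
Linnhoff-Popien~\cite{Clock}. They prove that any $q$ eigenvalues in the upper
half-plane of a generator on $N$ states satisfy
$\sum\arctan(a_j/b_j)\ge\pi q^2/(2(N-1))$. For the chain of
Section~\ref{sec:chain}, this gives $s\ge q^2/(2\sum1/k_j)$. That is half of
$\sum k_j$ when the $k_j$ are equal, and it is short by a factor of order
$\log r$ when $k_j$ is proportional to $1/j$. They conjecture that modes with
distinguishable frequencies have additive cost, and they report a proof for
widely separated time scales. We treat modes on the same time scale.
Corollary~\ref{cor:markov} confirms their conjecture to leading order for a
bounded number of modes in a fixed band, spaced by many linewidths.

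Our lower bound counts the states on a path by comparing its displacement with
the sum of its squared jumps. This idea comes from the proof by Aldous and
Shepp~\cite{AS} that the Erlang law is the least variable phase-type law. The new
step is to follow several eigenvectors along one path. If two modes use the same
row, the phase of one distinguishes successive turns of the other, and each turn
needs rows of its own.

\section{A Necessary and Sufficient Condition}

\begin{theorem}[Exact condition for existence of a bounded $2s$-LI]\label{thm:main}
For every $n$ and every $R\ge1$ there is a constant $C>1$ with the following
property. Let $A$ be a stable $n\times n$ matrix whose eigenvalues, with
multiplicity, consist of
\begin{itemize}
\item[(a)] $r\ge1$ pairs $-a_j\pm\iota b_j$ with $1\le b_j\le R$ and
 $a_j\le D(b)/C$, and
\item[(b)] $n-2r$ well damped eigenvalues of modulus at most $R$.
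\end{itemize}
Then $\dot x=Ax$ has a bounded $2s$-LI if and only if
\[
 s\ \ge\ n-2r+\sum_{j=1}^r\lceil k_j\rceil .
\]
\end{theorem}

The decay rates $a_j$ need not be comparable with each other. For fixed $n$ and
$R$, condition~(a) excludes a subset of the frequency cube $[1,R]^r$ of volume
$O(\max_ja_j)$.

The proof uses four lemmas. The first two hold for any finite Markov chain. For
a function $f$ of the state and a set $I$ of times, let $Q(I)$ be the sum of
$|f(Y_u)-f(Y_{u-})|^2$ over the jump times $u\in I$. We write $Q_j$ when $f=f_j$.

\begin{lemma}\label{lem:mart}
Let $f$ be an eigenfunction of the generator with eigenvalue
$\lambda=-a+\iota b$, $a>0$, and $\max|f|=1$. Put $d=1-|f|^2$. Start the chain
at $x$, let $t,\rho>0$, and put $v=e^{2at}-1+d(x)$. Then $\EE\,Q([0,t])\le v$, and
\[
 \PP\Big(\sup_{u\le t}|f(Y_u)-e^{\lambda u}f(x)|>\rho\Big)\le\frac v{\rho^2},
 \qquad
 \PP\Big(\sup_{u\le t}d(Y_u)>\rho\Big)\le\frac v\rho .
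\]
\end{lemma}
\begin{proof}
The process $M_u=e^{-\lambda u}f(Y_u)$ is a martingale, and $|M_u|\le e^{at}$ on
$[0,t]$. Hence $\EE|M_t-M_0|^2=\EE|M_t|^2-|f(x)|^2\le v$. The left side is the
expected sum of the squared moduli of the jumps of $M$. Since
$|e^{-\lambda u}|\ge1$, the first claim follows, and Doob's inequality gives the
second. Finally, $e^{2at}-|M_u|^2$ is a nonnegative supermartingale on $[0,t]$
that starts at $v$ and dominates $d(Y_u)$. Its maximal inequality gives the third
claim. \qed
\end{proof}

\begin{lemma}\label{lem:path}
Let $I_1,\dots,I_p$ be disjoint closed time intervals. Suppose that a path visits
$N_q$ states during $I_q$, and that the values of $f(Y)$ at the two ends of each
interval differ by at least $\ell>0$. Then
$\big(\sum_qN_q\big)\big(\sum_qQ(I_q)\big)\ge p^2\ell^2$.
\end{lemma}
\begin{proof}
Erase the loops of the path on $I_q$. What remains joins the same two states and
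uses fewer than $N_q$ of the original jumps. By Cauchy--Schwarz,
$\ell\le\sqrt{N_qQ(I_q)}$. Sum over $q$ and apply Cauchy--Schwarz again. \qed
\end{proof}

For the next two lemmas we consider a {\em sequence} of systems with bounded
$2s$-LIs. We assume that $r$ is fixed, that $a:=\max_ja_j\to0$, and that
$b\to\omega\in(0,\infty)^r$. We suppress the index of the sequence and discard
finitely many terms when needed. The times $T_G$ refer to $\omega$. We are also
given times $\tau\ge1$, varying along the sequence, with $a\tau\to0$.

For a nonempty set $G$ of modes, put
\[
 \kappa_G=\min_{1\le i\le s}\ \max_{l\in G}\ d_l(i)/a_l .
\]
Pass to a subsequence on which each $\kappa_G/\tau$ is either bounded or tends
to infinity. In the first case we call $G$ {\em shared}. Singletons are shared,
since $\kappa_{\{j\}}=0$. Choose $w\to\infty$ so slowly that $K=w^2\tau$
satisfies $aK\to0$, and $K<\kappa_G$ for every $G$ that is not shared. Put
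\[
 t=w\tau,\qquad \rho=\sqrt{aK},\qquad
 U_G=\{i: d_l(i)\le Ka_l\text{ for all }l\in G\},
\]
and write $U_j$ for $U_{\{j\}}$. By~\eqref{eq:V}, $V_j\subseteq U_j$. If $U_G$
meets $U_{G'}$, then $G\cup G'$ is shared. So the maximal shared sets cover all
the modes, their sets $U_G$ are disjoint, and
\begin{equation}\label{eq:sum}
 s\ \ge\sum_{G\text{ maximal shared}}|U_G| .
\end{equation}

Start the chain at a state $x$ with $d_l(x)=O(\tau a_l)$ for all $l\in G$. Call
a path {\em regular} for $G$ if, during $[0,t]$, it stays in the rows of $U_G$
and satisfies $|f_l(Y_u)-e^{\iota b_lu}f_l(x)|\le\rho$ for all $l\in G$. In
Lemma~\ref{lem:mart} for $f_l$ we have $v=(2+o(1))a_lt$. Also
$|e^{\lambda_lu}-e^{\iota b_lu}|\le at\le\rho/2$. So the path is regular with
probability $1-O(1/w)$, which tends to $1$.

Suppose that a regular path is at $y$ at time $u$, and that a regular path with
the same start (possibly the same path) is at $\sigma y$ at time $u'$, where
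$\sigma=\pm1$. Since $|f_l(x)|\to1$,
\begin{equation}\label{eq:return}
 \max_{l\in G}|e^{\iota b_l(u'-u)}-\sigma|\le3\rho .
\end{equation}

A {\em schedule} for $G$ is a family of $p$ closed intervals of length
$h<\pi/\max_{l\in G}\omega_l$, contained in $[0,O(\tau)]$, with the following
property: for $u,u'$ in different intervals and $\sigma=\pm1$, the left side
of~\eqref{eq:return} is bounded away from zero. Here $p$ and $h$ are fixed, but
the positions may vary along the sequence.

Let $J\subseteq[0,t]$ be a translate of the union of a schedule, and let $N(J)$
be the number of rows visited during $J$. By~\eqref{eq:return}, a regular path
visits no row in two different intervals of $J$, and it does not visit opposite
states within one interval. So Lemma~\ref{lem:path} gives, uniformly over regular
paths and translates,
\begin{equation}\label{eq:count}
 N(J)\,Q_j(J)\ \ge\ (1-o(1))\big(2p\sin(\omega_jh/2)\big)^2\qquad(j\in G).
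\end{equation}

We can now bound the number of rows used by a shared set.

\begin{lemma}\label{lem:cost}
Let $G$ be shared, and fix $0<T<\infty$. Suppose that
\begin{itemize}
\item[(i)] $T\le T_G$, or
\item[(ii)] there are $l,l'\in G$ and fixed integers $m,m'$ such that
$\delta=|mb_l-m'b_{l'}|$ satisfies $\delta\to0$ and $1/\delta=O(\tau)$.
\end{itemize}
Then $|U_G|\ge(1-o(1))\,T\omega_j^2/(2a_j)$ for every $j\in G$.
\end{lemma}
\begin{proof}
Start at a row that attains $\kappa_G$. By Lemma~\ref{lem:mart}, some regular
path has $Q_j([0,t])\le(2+o(1))a_jt$. Take any schedule, and average over its
translates inside $[0,t]$. The shifts fill an interval of length $(1-o(1))t$,
and a given jump is counted for a set of shifts of measure at most $ph$. So some
translate $J$ has $Q_j(J)\le(2+o(1))a_jph$. By~\eqref{eq:count},
\[
 \liminf\,2a_j|U_G|\ \ge\ ph\Big(\frac{2\sin(\omega_jh/2)}h\Big)^2 .
\]
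It remains to find schedules with $h$ arbitrarily small and $ph$ arbitrarily
close to $T$.

In case~(i), take any fixed disjoint closed intervals of length $h$ in $(0,T)$.
The differences $|u'-u|$ between different intervals lie in a compact subset of
$(0,T_G)$. Since $b\to\omega$, these intervals form a schedule.

In case~(ii), take any $p$, and let the intervals start at the times
$q/(p\delta)$, $0\le q<p$. For $u,u'$ in different intervals we have
$1/p-o(1)\le\delta|u'-u|\le1$. Thus $e^{2\iota\delta(u'-u)}$ stays away from
$1$. It would tend to $1$ along any subsequence on which the left side
of~\eqref{eq:return} tended to zero. So these intervals also form a schedule. \qed
\end{proof}

The last lemma shows that the rows of a nearly minimal polygon cannot also serve
the well damped eigenvalues.

\begin{lemma}\label{lem:rigid}
Suppose that $|U_j|\le(1+o(1))k_j$. Let $W\subseteq\RR^s$ be an $X$-invariant
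subspace of fixed dimension $q\ge1$, on which the eigenvalues of $X$ are well
damped and have modulus at most $R$. Then
$\max_{i\in V_j}|g(i)|\le o(1)\|g\|_\infty$, uniformly for $g\in W$.
\end{lemma}
\begin{proof}
Take a matrix whose columns are a basis of $W$, and choose $q$ of its rows with
the largest absolute determinant. Change the basis so that these rows form the
identity. By Cramer's rule, the resulting matrix $H$ has entries in $[-1,1]$.
Write $H(y)$ for its row at state $y$, extended as an odd function. Since
$\|c\|_\infty\le\|Hc\|_\infty$, it suffices to show that $H(x)\to0$ uniformly for
$x\in V_j$.

Define $\Gamma$ by $XH=H\Gamma$. Then $H(Y_u)e^{-u\Gamma}$ is a martingale. For
$u\ge0$, the entries of $e^{u\Gamma}$ lie in $[-1,1]$, because they occur among
those of $He^{u\Gamma}=e^{uX}H$. It follows that $\Gamma$ is bounded along the
sequence. Otherwise $\Gamma/\|\Gamma\|$ would have a nonzero nilpotent limit
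point $\Gamma_0$ with $e^{u\Gamma_0}$ bounded for $u\ge0$, which is impossible.
Put $T=\pi/\omega_j$. The function $1+e^{-Tz}$ has no zero in the closure of the
well damped sector. Hence $I+e^{-T\Gamma}$ has a bounded inverse.

Fix $0<\eta<1$. The constants in $O(\cdot)$ below do not depend on $\eta$, and
regularity refers to $G=\{j\}$.

{\em Step 1: $H$ is small on most of $U_j$.} Start at a state $x^*$ with
$d_j(x^*)=0$. Let $J\subset(0,T)$ be a fixed union of $p$ disjoint closed
intervals of length $h$. Let $N^*=N(J)+N(J+T)$ on regular paths, and $N^*=0$
otherwise. On regular paths, \eqref{eq:count} and Cauchy--Schwarz give
\[
 N^*\,Q_j([0,2T])\ge(1-o(1))\big(4p\sin(\omega_jh/2)\big)^2 .
\]
Lemma~\ref{lem:mart} gives $\EE\,Q_j([0,2T])\le(4+o(1))a_jT$. By Cauchy--Schwarz
for expectations,
\[
 \EE N^*\ge(1-o(1))\frac{\big(4p\sin(\omega_jh/2)\big)^2}{4a_jT}.
\]
If $h$ is small and $ph$ is close to $T$, the fraction is close in ratio to
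$\pi\omega_j/a_j=(2+o(1))k_j$. So we can fix $J$ such that
$\EE N^*\ge(2-\eta^2)|U_j|$.

Call a row {\em good} if, with probability at least $1-\eta$, the path is regular
and visits that row during both $J$ and $J+T$. Summed over $U_j$, the
probabilities that this event fails are at most $2|U_j|-\EE N^*\le\eta^2|U_j|$.
So at most $\eta|U_j|$ rows of $U_j$ are not good.

Take a good row, and a regular path that visits it in state $y$ at a time
$u_0\in J$. Recall that $J$ is a compact subset of $(0,T)$.
By~\eqref{eq:return}, on every regular path, a visit to this row during $J$ is
in state $y$ at time $u_0+o(1)$. A visit during $J+T$ is in state $-y$ at time
$u_0+T+o(1)$. Stop the martingale at the first visit during $J$, or at time $2T$
if there is none. Do the same for $J+T$. This gives
\begin{align*}
 H(x^*)&=H(y)e^{-u_0\Gamma}+O(\eta)+o(1),\\
 H(x^*)&=-H(y)e^{-(u_0+T)\Gamma}+O(\eta)+o(1).
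\end{align*}
Subtracting, we get $H(y)=O(\eta)+o(1)$, uniformly over the good rows.

{\em Step 2: $H$ is small on all of $V_j$.} Start at any $x\in V_j$.
By~\eqref{eq:V} and Lemma~\ref{lem:mart}, $\EE\,Q_j([0,T/2])=O(a_j)$. Also
$|U_j|=O(1/a_j)$. So, with probability $1-O(\eta)-o(1)$, the path is regular and
$Q_j([0,T/2])\le1/(\eta|U_j|)$. By~\eqref{eq:count} with $p=1$ and $h=T/2$, such
a path visits more than $\eta|U_j|$ rows of $U_j$ by time $T/2$. One of them is
good. Stopping the martingale at the first good row, or at time $T/2$ if there is
none, gives $H(x)=O(\eta)+o(1)$. Since $\eta$ is arbitrary, the lemma follows. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Condition~(a) implies $D(b)>0$, so the $b_j$ are distinct. It also implies
$a_j<b_j$. Hence $A$ is similar to a direct sum of $r$ planar blocks and one well
damped block, and Proposition~\ref{prop:known} gives sufficiency.

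Suppose that necessity fails for every $C$. Then there is a sequence of systems
and invariants with $r$ fixed, $b\to\omega\in[1,R]^r$, $a/D(b)\to0$, and
\begin{equation}\label{eq:contra}
 s<n-2r+\sum_j\lceil k_j\rceil .
\end{equation}
Apply the construction above with $\tau=1/D(b)$. For a maximal shared set $G$,
define its {\em surplus} as $|U_G|-\sum_{l\in G}\lceil k_l\rceil$. The surplus of
a singleton is nonnegative, since $V_j\subseteq U_j$.

Suppose that some maximal shared set $G$ has $|G|\ge2$, and put
$S=\sum_{l\in G}\pi/\omega_l$. We claim that, on a subsequence,
Lemma~\ref{lem:cost} applies with some $T>S$. If $T_G>S$, use case~(i).
Otherwise the integers $m_l=\omega_lT_G/\pi$ have the same parity, and
$\sum_{l\in G}1/m_l=S/T_G\ge1$. Fix $l\in G$. Replacing $b_{l'}$ by
$m_{l'}b_l/m_l$ for all $l'\in G$ gives a point of $\Res_r$. So, on a subsequence,
some fixed $l'\in G$ satisfies
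\[
 |m_{l'}b_l-m_lb_{l'}|\ge D(b)=1/\tau .
\]
The left side tends to zero, so case~(ii) applies. This proves the claim. Now
\[
 \sum_{l\in G}k_l=(1+o(1))\sum_{l\in G}\frac\pi{\omega_l}\cdot\frac{\omega_l^2}{2a_l}
 \le(1+o(1))\,S\max_{l\in G}\frac{\omega_l^2}{2a_l}
 \le\Big(\frac ST+o(1)\Big)|U_G| .
\]
Thus, on a subsequence, the surplus of every such $G$ tends to infinity.

By~\eqref{eq:sum} and~\eqref{eq:contra}, the surpluses add up to less than $n$.
So all maximal shared sets are singletons. The sets $V_j$ are therefore disjoint,
and $|U_j|\le\lceil k_j\rceil+n$. If $n=2r$, this already
contradicts~\eqref{eq:contra}. Otherwise, let $W$ be the image under $F$ of the
well damped spectral subspace of $A$. By Lemma~\ref{lem:rigid}, no nonzero vector
of $W$ vanishes on all rows outside $\bigcup_jV_j$. There are thus at least
$\dim W=n-2r$ such rows. With~\eqref{eq:V}, this contradicts~\eqref{eq:contra}. \qed
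\end{proof}

\begin{example}
For two modes, the strong resonances are the pairs in which one frequency is an
odd multiple of the other. So the product bound is exact for all sufficiently
lightly damped four-dimensional systems with frequencies near $(1,2)$, $(3,5)$
or $(1,\sqrt2)$.

Strong resonance cannot be tested on pairs alone. The reciprocals of
$3,5,7,11,13,17,19,23$ add up to $0.9989\ldots$, so these eight frequencies are
not strongly resonant. Adding the frequency $29$ creates a strong resonance. \qed
\end{example}

For purely oscillatory systems, a stronger hypothesis on the frequencies gives
explicit constants.

\begin{theorem}[Explicit test for optimality of the product bound]\label{thm:explicit}
Let $A$ be a stable $2r\times2r$ matrix, $r\ge2$, with eigenvalues
$-a_j\pm\iota b_j$, where $0<b_1<\dots<b_r$. Put
\[
 s_0=\sum_j\lceil k_j\rceil,\qquad \zeta=\max_j a_j/b_j,\qquad
 p=\lceil10\zeta s_0\rceil .
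\]
Suppose that $mb_l/b_j$ is at distance more than $12\sqrt{p\zeta}$ from the
integers whenever $l<j$ and $m\in\{1,\dots,p\}$. Then $s(A)=s_0$.
\end{theorem}
\begin{proof}
We must show that every bounded $2s$-LI has $s\ge s_0$. Since
$k_j\ge\pi/(2\zeta)$, we have $p>30$. Put $\xi=\sqrt{p\zeta}$. Dirichlet's
approximation theorem and the hypothesis give $12\xi<1/p<1/30$.

If the sets $V_j$ are disjoint, \eqref{eq:V} finishes the proof. Otherwise, start
the chain at some $x\in V_l\cap V_j$ with $l<j$, and run it until $t=p\pi/b_j$.
For both modes, Lemma~\ref{lem:mart} applies with
$v\le e^{2\pi p\zeta}-1+2\pi\zeta\le8\xi^2$. Take $\rho=\sqrt{32}\,\xi$. With
probability at least $1/2$, neither mode deviates by more than $\rho$. Some such
path has $Q_j([0,t])\le16\xi^2$. On this path, for $q\in\{l,j\}$ and $u\le t$,
\[
 \Big|f_q(Y_u)-e^{\iota b_qu}\frac{f_q(x)}{|f_q(x)|}\Big|
 \le\sqrt{32}\,\xi+\pi(p+2)\zeta\le6\xi .
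\]
So if $Y_{u'}=\sigma Y_u$, then $|e^{\iota b_q(u'-u)}-\sigma|\le12\xi$. Hence
$b_q(u'-u)/\pi$ is within $6\xi$ of an integer $m_q$ with $(-1)^{m_q}=\sigma$.

Consider the $p$ intervals $[i\pi/b_j,(i+\frac12)\pi/b_j]$, $0\le i<p$. If $u,u'$
lie in one interval, then $m_j=0$ and $\sigma=1$. If $u<u'$ lie in different
intervals, then $1\le m_j\le p$ and $|m_jb_l/b_j-m_l|\le12\xi$, contrary to the
hypothesis. So the states counted in Lemma~\ref{lem:path} lie in distinct rows, and
\[
 s\ge\frac{p^2(\sqrt2-12\xi)^2}{16p\zeta}\ge\frac p{10\zeta}\ge s_0 ,
\]
as required. \qed
\end{proof}

The counting argument also applies to chains without a symmetry. Under the
hypotheses below, it asymptotically doubles the bound
$N-1>\frac\pi2r\min_jb_j/a_j$ of~\cite{Clock}.

\begin{corollary}\label{cor:markov}
For all $r\ge2$, $R\ge1$ and $\eta>0$ there is a constant $C$ with the following
property. Suppose that a Markov generator on $N$ states has eigenvalues
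$-a_j+\iota b_j$, $1\le j\le r$, with $a_j>0$, $1\le b_j\le R$, and
$|b_j-b_l|\ge C\max_qa_q$ for all $j\ne l$. Then
$N\ge(1-\eta)\,\pi r\min_jb_j/a_j$.
\end{corollary}
\begin{proof}
Take a sequence of counterexamples with $C\to\infty$ and $b\to\omega$, and put
$\tau=R/\min_{j\ne l}|b_j-b_l|$. In the derivation of~\eqref{eq:sum} and
Lemma~\ref{lem:cost}, count states in place of rows and allow only $\sigma=1$.
The proofs are unchanged, except that $T_G$ becomes the least common period of
the functions $e^{\iota\omega_lu}$, $l\in G$.

Let $G$ be a maximal shared set, let $\omega_j$ be its largest limit frequency,
and put $T=2\pi|G|/\omega_j$. If two limit frequencies in $G$ coincide, case~(ii)
of Lemma~\ref{lem:cost} applies with $m=m'=1$. Otherwise either $T_G=\infty$, or
the numbers $\omega_lT_G/(2\pi)$ are distinct positive integers. Then $T\le T_G$,
and case~(i) applies. So $|U_G|\ge(1-o(1))\pi|G|b_j/a_j$ in all cases. Summing
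over $G$ gives a contradiction. \qed
\end{proof}

\section{Generalized Sufficient Condition and the Resonant Case}

At a strong resonance, several modes can be overtones of one cycle of rows.

\begin{example}\label{ex:ring}
The three-dimensional matrix of~\cite[Example~3]{Tiwari} has the eigenvalues
$z-1$ with $z^3=-1$. The two matrices of~\cite[Example~6]{Tiwari} have the
eigenvalues $z-1$ with $z^6=-1$ and $z^8=-1$. Each is similar to $Z-I$, where $Z$
is a cyclic shift with one sign changed. \qed
\end{example}

We extend these examples by allowing other circulant and skew-circulant matrices.

\begin{definition}[$N$-cyclic set]
A real polynomial is {\em admissible} if it can be written as
$\phi(z)=\sum_qc_qz^q-c$ with $c\ge\sum_q|c_q|$. A finite set
$\Lambda\subset\CC$, closed under conjugation, is {\em $N$-cyclic} if
$\Lambda\subseteq\{\phi(z):z^N=\sigma\}$ for some admissible $\phi$ and some
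$\sigma\in\{1,-1\}$.
\end{definition}

The admissible polynomials form a convex cone. Once $N$, $\sigma$ and a root $z$
for each element of $\Lambda$ are chosen, finding $\phi$ is a linear program.

\begin{theorem}[Generalized sufficient condition]\label{thm:cyclic}
Let $A$ be diagonalizable over $\CC$. Suppose that its eigenvalues, with
multiplicity, can be split into sets $\Lambda_1,\dots,\Lambda_g$, where
$\Lambda_q$ is $N_q$-cyclic. Then $s(A)\le N_1+\dots+N_g$.
\end{theorem}
\begin{proof}
By subadditivity we may assume that $g=1$. Let $Z$ be a signed cyclic shift with
characteristic polynomial $z^N-\sigma$. Its powers are signed permutation
matrices, so $X=\phi(Z)$ is a B-matrix. Every element of $\Lambda_1$ is an
eigenvalue of $X$. Choose an eigenvector for each, respecting conjugation. Their
real and imaginary parts span an invariant subspace on which $X$ is similar to
$A$. This gives $F$ of full column rank with $FA=XF$. \qed
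\end{proof}

Theorem~\ref{thm:cyclic} contains the product bound. A negative real eigenvalue
is $1$-cyclic. A pair $-a\pm\iota b$ is $N$-cyclic for $N\ge k(-a+\iota b)$: take
$z=e^{\iota\pi/N}$ and $\phi(z)=c_1z-c$, with $c_1=b/\sin(\pi/N)$ and
$c=a+c_1\cos(\pi/N)$.

The next lemma lets us move the eigenvalues in exchange for some damping.

\begin{lemma}\label{lem:interp}
Let $m_j$ be distinct integers of the same parity with $0<m_j<N$. Put
$z_j=e^{\iota\pi m_j/N}$, and let $\phi$ be admissible. If
$\lambda_j=\phi(z_j)-\gamma+e_j$ with $2\sum_j|e_j|\le\gamma$, then the
$\lambda_j$ and their conjugates form an $N$-cyclic set.
\end{lemma}
\begin{proof}
For $0\le q<2N$, put $c_q=N^{-1}\operatorname{Re}\sum_le_lz_l^{-q}$. The $z_l$
and their conjugates are distinct $2N$-th roots of unity, so
$\sum_qc_qz_j^q=e_j$. Also $\sum_q|c_q|\le2\sum_l|e_l|\le\gamma$. Hence
$\phi(z)+\sum_qc_qz^q-\gamma$ is admissible and maps $z_j$ to $\lambda_j$.
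Finally, $z_j^N=(-1)^{m_j}$ does not depend on $j$. \qed
\end{proof}

We now show that Theorem~\ref{thm:main} excludes the right set of frequencies,
and that the order of the excluded distance cannot be reduced in general.

\begin{theorem}[Failure of the product bound at strong resonances]\label{thm:sharp}
For every $\omega\in\Res_r$ there is a sequence of stable diagonalizable
$2r\times2r$ matrices with $\lambda_j\to\iota\omega_j$ and
$s(A)<\sum_j\lceil k_j\rceil$. For $\omega=(1,3)$, the sequence can be chosen with
$D(b)/\max_ja_j$ bounded away from zero.
\end{theorem}
\begin{proof}
By subadditivity, it suffices to save a row on some subset of the modes.

Suppose first that the frequencies are distinct. Take $G$ and $m_l$ from the
definition of a strong resonance, and write $\omega_l=\pi m_l/T$. For a large
prime $N$, put $\lambda_l=(N/T)(e^{\iota\pi m_l/N}-1)$ for $l\in G$. These numbers
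tend to $\iota\omega_l$, and with their conjugates they form an $N$-cyclic set.
Moreover $k_l=N/m_l$, and some $m_l$ does not divide $N$. Therefore
$\sum_{l\in G}\lceil k_l\rceil>N\sum_{l\in G}1/m_l\ge N$.

Suppose next that $\omega_1=\omega_2$. For large $N$, choose $\mu$ and $\mu'$
with imaginary part $\omega_1$ such that $k(\mu)=N$ and $k(\mu')=N+1$. Write
$\mu'=\mu+70\delta$, so that $\delta>0$. Let $P$ and $P'$ be centered regular
polygons of inradius $1$, with $2N$ and $2N+2$ vertices. On $\CC^2=\RR^4$ consider
\[
 \dot z_1=\mu z_1+2\delta(-z_2/2-z_1),\qquad
 \dot z_2=\mu'z_2+60\delta(z_1/2-z_2).
\]
On $P\times P'$ we have $-z_2/2\in P$ and $z_1/2\in P'$. So each term on the
right lies in the tangent cone of its polygon, and $P\times P'$ is invariant.
This gives $s(A)\le2N+1$. The eigenvalues are $\mu+(4\pm\sqrt6)\delta$ and their
conjugates. These two numbers lie strictly between $\mu$ and $\mu'$, so the
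product bound is $2N+2$.

For the last claim, apply Lemma~\ref{lem:interp} with $(m_1,m_2)=(1,3)$,
$\phi(z)=N(z-1)/\pi$, $\gamma=\pi/(20N)$ and $(e_1,e_2)=(0,\iota\gamma/2)$. Then
$s(A)\le N$ and $a_j\sim(m_j^2+0.1)\pi/(2N)$. So
$(k_1+k_2)/N\to1/1.1+3/9.1>1$. Since $b_2-3b_1=\gamma/2+O(N^{-2})$, both $D(b)$
and $\max_ja_j$ are of order $1/N$. \qed
\end{proof}

\begin{remark}
The bound on the modulus in Theorem~\ref{thm:main}(b) is also needed. For odd
$N\ge3$, evaluate $N(z-1)$ at $z=e^{\pm\iota\pi/N}$ and $z=-1$. A $3\times3$
matrix with these eigenvalues has $s(A)=k_1=N$, while the product bound is $N+1$.
Its real eigenvalue is $-2N$.
\end{remark}

Our last theorem concerns Rayleigh damping, in which the damping matrix of a
mechanical system is a combination of its mass and stiffness matrices. Here the
upper and lower bounds meet, whether or not the frequencies are resonant.

\begin{theorem}[Asymptotic minimum under Rayleigh damping]\label{thm:rayleigh}
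Fix $\omega\in(0,\infty)^r$, $\alpha>0$ and $\beta\ge0$. Let $A_\eps$ be the
$2r\times2r$ matrix of the system
\[
 \ddot x_j+\eps(\alpha+\beta\omega_j^2)\dot x_j+\omega_j^2x_j=0,
 \qquad 1\le j\le r .
\]
Write $\omega_G=\max_{l\in G}\omega_l$, and put
\[
 \Phi=\min_{\mathcal P}\ \sum_{G\in\mathcal P}
 \frac{T_G\,\omega_G^2}{\alpha+\beta\omega_G^2},
\]
where $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$ in which no part
contains two equal frequencies. Then, as $\eps\to0^+$,
\[
 (1-o(1))\,\Phi/\eps\ \le\ s(A_\eps)\ \le\ \Phi/\eps+O(1).
\]
\end{theorem}
\begin{proof}
For small $\eps$ we have $2a_j=\eps(\alpha+\beta\omega_j^2)$ and
$b_j=\omega_j+O(\eps^2)$.

{\em Upper bound.} Fix a part $G$ of an optimal partition, so that $T=T_G$ is
finite. For $j\in G$ put $m_j=\omega_jT/\pi$. Put $m=\max_jm_j$ and
$\theta=\beta+\alpha/\omega_G^2$. Let $N$ be the least multiple of $m$ that is at
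least $T/(\eps\theta)+N_0$, where the constant $N_0>0$ is chosen below. By
Theorem~\ref{thm:cyclic}, it suffices to show that the eigenvalues of the modes
in $G$ form an $N$-cyclic set.

Put $h=T/N$ and $z_j=e^{\iota\pi m_j/N}=e^{\iota\omega_jh}$. For small $\eps$,
\[
 \eps\beta\le h\le\eps\theta,\qquad
 \eps\theta-h\ge N_0\theta^2\eps^2/(2T).
\]
The first inequality uses $\alpha>0$. We now use a Fourier expansion, as in the
classical interpolation proofs of Bernstein's inequality:
\[
 y^2-1=\sum_{q\ge1}\frac4{\pi^2q^2}\big((-1)^q\cos(\pi qy)-1\big)
 \qquad(|y|\le1).
\]
On the right, replace $\cos(\pi qy)$ by $(z^{qN/m}+z^{-qN/m})/2$, and reduce the
exponents modulo $2N$. The result is an admissible polynomial $\psi$ with
$\psi(z_j)=\omega_j^2/\omega_G^2-1$. Put
\[
 \phi(z)=\frac{z-1}h+\frac{(h-\eps\beta)\omega_G^2}2\,\psi(z),\qquad
 \gamma=\frac{(\eps\theta-h)\omega_G^2}2 .
\]
Then $\phi$ is admissible. Since
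$(z_j-1)/h=\iota\omega_j-h\omega_j^2/2+O(h^2)$,
\[
 \phi(z_j)-\gamma=\iota\omega_j-\tfrac12\eps(\alpha+\beta\omega_j^2)+O(h^2)
 =\lambda_j+O(\eps^2).
\]
The constant in the error does not depend on $N_0$, whereas
$\gamma\ge N_0\theta^2\omega_G^2\eps^2/(4T)$. So Lemma~\ref{lem:interp} applies
once $N_0$ is large enough.

{\em Lower bound.} Take any sequence $\eps\to0$ with smallest invariants. We
first choose the eigenvectors for repeated frequencies. Suppose that a frequency
occurs $q\ge2$ times. Then $X$ has $q$ independent eigenvectors for the
corresponding eigenvalue. Let $v_i\in\CC^q$ list their values at row $i$, and
consider the convex hull of all points $e^{\iota u}v_i$. The ellipsoid of least
volume that contains it is unique, and hence invariant under multiplication by
$e^{\iota u}$. After a complex change of basis, it is the Hermitian unit ball.

By John's theorem~\cite{John}, there are points $y$ of the hull on the unit
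sphere, and weights $c_y>0$ of total $2q$, such that
$\sum_yc_y(\operatorname{Re}\langle y,z\rangle)^2=|z|^2$ for all $z$. So for each
proper complex subspace, some $y$ has squared distance at least $1/(2q)$ from it.
We can therefore choose $q$ of these points in turn so that any two satisfy
$|\langle y,y'\rangle|^2\le1-1/(2q)$. Use the functions
$i\mapsto\langle v_i,y\rangle$ as the $f_j$ for this frequency. Each has maximum
modulus $1$, and any two satisfy
\[
 |f_j|^2+|f_l|^2\le1+|\langle y,y'\rangle|\le2-1/(4q).
\]

Now form the shared sets with $\tau=1$, passing to a subsequence. By the last
inequality, no shared set contains two equal frequencies. Assign each mode to one
maximal shared set that contains it. This gives a partition of the required
kind, whose parts $G'$ lie in distinct maximal shared sets $G$. Since
$T_{G'}\le T_G$, Lemma~\ref{lem:cost}(i) gives
\[
 \liminf\,\eps|U_G|\ge\frac{T_{G'}\,\omega_{G'}^2}{\alpha+\beta\omega_{G'}^2},
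\]
even when $T_{G'}=\infty$. By~\eqref{eq:sum}, $\liminf\eps s\ge\Phi$ on the
subsequence. The original sequence was arbitrary, so the lower bound follows. \qed
\end{proof}

\begin{example}
For $\omega=(1,3)$, Theorem~\ref{thm:rayleigh} gives
\[
 \lim_{\eps\to0^+}\eps\,s(A_\eps)=\pi\min\Big\{\frac1{\alpha+\beta}
 +\frac3{\alpha+9\beta},\ \frac9{\alpha+9\beta}\Big\}.
\]
The first entry comes from the product bound. Sharing rows improves the leading
term exactly when $5\alpha<3\beta$. \qed
\end{example}

\begin{example}
The first $r\ge2$ modes of a vibrating string have $\omega_j=j$. Let
$\alpha,\beta>0$. The partition with one part has $T_G=2\pi$, so
$\Phi<2\pi/\beta$ for every $r$. The leading coefficient of the product bound is
$\sum_{j\le r}\pi j/(\alpha+\beta j^2)$, which grows like $(\pi/\beta)\ln r$. \qed
\end{example}

\section{Conclusion}

For lightly damped modes in a fixed band, together with bounded well damped
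eigenvalues, the sufficient condition of~\cite{Tiwari} is also necessary outside
a thin neighborhood of the strong resonances. It fails to be necessary near each
of them. The size of the smallest invariant thus depends on the arithmetic of the
frequencies, which conditions on the ratios $a_j/b_j$ alone cannot capture.
Under Rayleigh damping with a positive mass term, we found the leading term of
this size for all frequencies, and a construction that attains it.

We have not determined the minimum for general damping at a strong resonance, or
for moderately damped systems. In particular, the question from~\cite{Tiwari} of
which matrices are similar to a B-matrix is not settled here. An explicit value
for the constant in Theorem~\ref{thm:main} would also be useful.

\begin{thebibliography}{99}

\bibitem{AS} Aldous, D., Shepp, L.: The least variable phase type distribution is
Erlang. Stochastic Models \textbf{3}(3), 467--473 (1987)

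\bibitem{Clock} Baumann, M., Linnhoff-Popien, C.: Can one hear the size of a
clock? arXiv:2611.10252 (2026)

\bibitem{Bitsoris} Bitsoris, G.: Existence of positively invariant polyhedral sets
for continuous-time linear systems. Control Theory and Advanced Technology
\textbf{7}(3), 407--427 (1991)

\bibitem{BM} Blanchini, F., Miani, S.: Set-Theoretic Methods in Control.
Birkh\"auser (2008)

\bibitem{BP} Bobyleva, O.N., Pyatnitskii, E.S.: Piecewise linear Lyapunov
functions and the localization of spectrum of stable matrices. Automation and
Remote Control \textbf{62}(9), 1417--1427 (2001)

\bibitem{DD} Dmitriev, N., Dynkin, E.: On the characteristic roots of stochastic
matrices. Izv. Akad. Nauk SSSR Ser. Mat. \textbf{10}, 167--184 (1946)

\bibitem{John} John, F.: Extremum problems with inequalities as subsidiary
conditions. In: Studies and Essays Presented to R.~Courant, pp. 187--204.
Interscience (1948)

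\bibitem{Kiendl} Kiendl, H., Adamy, J., Stelzner, P.: Vector norms as Lyapunov
functions for linear systems. IEEE Trans. Automatic Control \textbf{37}(6),
839--842 (1992)

\bibitem{KOI} Kolchinsky, A., Ohga, N., Ito, S.: Cycle affinity and winding
localize eigenvalues of Markov generators. arXiv:2605.15884 (2026)

\bibitem{Polanski} Pola\'nski, A.: On infinity norms as Lyapunov functions for
linear systems. IEEE Trans. Automatic Control \textbf{40}(7), 1270--1274 (1995)

\bibitem{Tiwari} Tiwari, A.: Linear invariants for linear systems.
arXiv:2107.09642 (2021)

\end{thebibliography}
\end{document}
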